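# Exponential Lower Bounds for Collision Auctions with Private Prices in Max–Min Fair Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Leshem's privacy-preserving algorithm for max–min fair bandits finds matchings by an auction in which every agent keeps her own prices and a bidder always evicts the current holder of an arm. We ask whether any way of setting private prices makes such an auction fast. We allow unbounded memory and randomization, and require only that an agent choose her bids from her own input and her own earlier bids. When $N$ agents arrive one at a time and names have $\Theta(\log N)$ bits, every rule needs $2^{\Omega(N)}$ bids on some graph of maximum degree four, and this is tight. Every rule that treats agents and arms symmetrically needs $2^{\Omega(N/\log^2N)}$ bids on some graph, even under the most favorable schedule. With shared prices, $N^2$ bids suffice. We also show that Leshem's auction takes exponential time under its own schedule. Its claimed cubic running time is therefore incorrect, and the learning algorithm built on it can suffer linear regret with 19 agents. Announcing bids through collisions restores a polynomial-time test.

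## 1. Introduction

Wireless users who share channels, or jobs that share servers, must often settle on an allocation without a coordinator. In the multi-agent bandit model, their only means of coordination is the collision that occurs when two of them select the same arm. Under the max–min objective, the basic computational task is a feasibility test. Each agent accepts the arms whose estimated reward reaches a threshold, and the agents look for a perfect matching of accepted arms.

Leshem [1] proposed a very economical test. An unassigned agent takes her cheapest accepted arm. The previous holder senses the collision, leaves, and raises her private price for that arm. Nothing else is transmitted, which is why the test is attractive for privacy. It is claimed to finish within $N^2(N-1)$ slots, and this gives the factor $N^3$ in the regret bound of [1].

This paper asks what such an auction can achieve with the best possible price rule. An agent could raise prices at varying rates, insist on one arm for a long time, or randomize. We show that the worst case remains exponential, or nearly so.

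### 1.1 Prior work on auctions and matching dynamics

Max–min fair multi-player bandits were introduced by Bistritz et al. [2]. Wang, Zhang and Li [3] obtained order-optimal regret by an elimination method, which our results do not affect.

The auction algorithm is due to Bertsekas [4]. For matching, Naparstek and Leshem [5, Lemma 7] bound the number of bids by $N(N-1)$ when each arm has one price, seen by all agents. This is the lemma that [1] invokes for private prices. The auction of [6] does use local prices, but carrier sensing awards each arm to the highest bidder. In [1] the latest bidder wins.

The same eviction process occurs in cuckoo hashing. Labels stored at the locations give $O(N^2)$ moves on every feasible instance [7], and random-walk insertion is fast on random instances below the load threshold [8]. We study worst-case instances in which all memory belongs to the items.

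The closest lower bounds concern matching markets. Ackermann et al. [9] show that random better-response and best-response dynamics can take exponential time to reach a stable matching. Leshno and Pradelski [10] prove an exponential bound for all memoryless dynamics converging to the core of an assignment game, and show that memory helps in homogeneous markets. Our model is different: any perfect matching is acceptable, and memory is unlimited. We know of no earlier lower bound for this class of rules.

Two ideas below have precedents. Our simplest graph is modeled on the chains of cycles in which near-perfect matchings exponentially outnumber perfect ones [11]. Our use of a Markov chain's own occupation measure as a potential was suggested by the zero-drift coordinate for symmetric random homeomorphisms of the line [12].

### 1.2 Contributions and limitations

The main contributions are the lower bounds for arbitrary rules (Theorem 4.2) and for symmetric rules (Theorem 4.3). The second holds for every schedule, including that of [1]. Theorem 4.1 determines the worst-case behavior of the rule of [1] on bounded-degree graphs. Section 5 derives the consequences for regret and gives a repair.

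All the proofs use a chain of blocks, in which the bids of one block force more bids in the next. The difficulty is that a general rule can defeat any given block: a lucky agent may insist on the correct arm and erase all the growth so far. However, she cannot tell which arm is correct. Behavior that sometimes erases growth must also sometimes create it, and we make this balance quantitative.

The bounds do not cover agents who use the clock to encode messages. We also leave open the case of a general name-dependent rule under a round-robin schedule. The constants in Theorem 4.3 are poor, and we make no claim about typical instances.

## 2. The private-price auction problem

There are $N$ agents and $N$ arms. A bipartite graph specifies which arms each agent *accepts*. Each agent has a *list*, an infinite sequence of her accepted arms.

Initially all agents are unassigned. At each step a *schedule* selects an unassigned agent. She bids on the next arm in her list and takes it, and its previous holder, if any, becomes unassigned. The run is *completed* when all agents are assigned. Let $B\le\infty$ be the total number of bids.

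*Rules.* Agents have distinct names in $\{1,\dots,K\}$, where $K\ge N$, and so do arms. A *rule* produces each list from $N$, the agent's name, the set of names of her accepted arms, and random bits, which may be shared. This covers every price update based on the agent's own sequence of bids and evictions.

A rule is *symmetric* if the lists are independent, and the law of each list depends only on $N$ and the agent's degree and is invariant under permutations of her accepted arms.

The rule of [1, Algorithm 6] is the *least-price rule*: bid on an accepted arm from which you have been evicted least often. Its lists are concatenations of *passes*, each containing every accepted arm once. Tie-breaking is not specified in [1]. We consider both lowest-index and uniformly random tie-breaking. The latter gives a symmetric rule.

*Schedules.* In the *round-robin* schedule of [1], agents receive uniformly random ranks. Each round has $N$ slots, and an agent bids in the slot of her rank if she is unassigned. A *sequential* schedule fixes an order of the agents and always selects the first unassigned one. Equivalently, each agent arrives after her predecessors have settled.

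*Notation.* For a list $\sigma$ and distinct arms $e,f$, let $\sigma(e,u;f)$ be the number of occurrences of $f$ before the $u$-th occurrence of $e$, with $\sigma(e,0;f)=0$. This is nondecreasing in $u$. For $u,v\ge1$,

$$\sigma(e,u;f)\ge v\iff \sigma(f,v;e)<u. \tag{1}$$

We use the same letter for an agent and her list. The event $B<2^\ell$ depends only on the first $2^\ell$ entries of the lists. When bounding its probability for a general rule, we replace later entries by independent uniform accepted arms. This preserves symmetry, and ensures that every accepted arm occurs infinitely often almost surely.

## 3. Chains that amplify bids

### 3.1 The construction

A *chain* has arms $x_0,\dots,x_n$, blocks $1,\dots,n$, and a *root* agent $b_{n+1}$ who accepts only $x_n$.

Block $i$ is a *$d$-fan* if it consists of:

- arms $y_{i,1},\dots,y_{i,d}$;
- a *hub* $b_i$, who accepts $x_{i-1}$ and all the $y_{i,j}$;
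- *spokes* $a_{i,1},\dots,a_{i,d}$, where $a_{i,j}$ accepts $y_{i,j}$ and $x_i$.

A *doubler* is a 1-fan whose hub also accepts $x_i$. Every block is a fan or a doubler.

We use two optional additions. A *filler* is an agent who accepts $x_0$ and a new arm that nobody else accepts. A *pad* is a new arm accepted by one spoke and by a new agent, its *guard*, who accepts nothing else.

The perfect matching is unique. Guards take the pads and the root takes $x_n$. Then, for $i=n,\dots,1$, spoke $a_{i,j}$ must take $y_{i,j}$ and hub $b_i$ must take $x_{i-1}$. Fillers take their private arms.

### 3.2 Counting bids

Fix a completed run, and let $u_i\ge1$ be the number of bids of $b_{i+1}$ on $x_i$. Within block $i$ we drop the index $i$ from agents and from the arms $y_{i,j}$, and write $z=x_{i-1}$ and $x=x_i$.

Let $X_i$ be the number of bids on $x$ by agents of block $i$. An eviction from $x$ is *internal* if both agents involved belong to block $i$. Let $I_i$ count internal evictions, and put $\beta_j=a_j(y_j,1;x)$.

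**Lemma 3.1 (Bid counts).** *The following hold under every schedule.*

*(a) The hub bids $b(z,u_{i-1};e)$ times on each accepted arm $e\ne z$. Spoke $j$ bids on $y_j$ once more than the hub if she is the first to bid there, and equally often otherwise. If she bids $r$ times on $y_j$, she bids $a_j(y_j,r;x)$ times on $x$.*

*(b) $u_i\ge X_i-I_i$.*

*(c) Every internal eviction involves a spoke $a_j$ whose arm $y_j$ has not yet received a bid. In particular, $I_i\le2\sum_j\beta_j$.*

*Proof.* (a) Each agent's last bid is on her arm in the unique perfect matching. Consecutive bids on an arm come from different agents, so the bids on $y_j$ alternate between hub and spoke. The spoke bids last.

(b) The last bid on $x$ is by $b_{i+1}$. Hence each of the $X_i$ bids is followed on $x$ by a bid of $b_{i+1}$ or by an internal eviction.

(c) An arm that has received a bid stays occupied. Suppose that $k$ of the arms $y_j$ are untouched just before an internal eviction. Then $d-k$ agents of the block hold the other arms $y_j$. They include neither the $k$ spokes of the untouched arms nor the two agents in the eviction. The block has only $d+1$ agents, so these last two groups intersect.

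Spoke $j$ bids on $x$ at most $\beta_j$ times while $y_j$ is untouched. Each such bid takes part in at most two evictions. ∎

### 3.3 One block under a symmetric rule

In this subsection and the next, the rule is symmetric and there are no pads.

**Lemma 3.2 (Doubling).** *Let block $i$ be a doubler and let $t\ge1$. There is an event of probability $1/12$, determined by its two lists, on which $u_{i-1}\ge t$ implies $u_i\ge2t$ in every completed run.*

*Proof.* In the hub's list, require that $z$ be the last arm to occur $t$ times and that the first $y_1$ precede the first $x$. In the spoke's list, require that $x$ be the first arm to occur $t$ times. By symmetry the probability is $\frac13\cdot\frac12\cdot\frac12$.

If $u_{i-1}\ge t$, both agents bid at least $t$ times on $x$, by Lemma 3.1(a). The hub touches $y_1$ before bidding on $x$, so $I_i=0$ by Lemma 3.1(c). ∎

For a $d$-fan define the nondecreasing random function

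$$A(u)=\sum_{j=1}^d a_j\big(y_j,\,b(z,u;y_j);\,x\big).$$

Lemma 3.1 gives

$$u_i\ge A(u_{i-1})-2\sum_j\beta_j. \tag{2}$$

The next lemma shows that, up to an exponentially small term, a fan is much less likely to lose ground than to make the reverse jump. Let $\gamma_r=\mathbb P(\mathrm{Bin}(r,1/2)\le3)$. Then $\sum_{r\ge0}\gamma_r=8$, the expected number of fair tosses needed for four heads.

**Lemma 3.3 (Downward and upward jumps).** *For even $d$ and $1\le v\le u$,*

$$\mathbb P(A(u)<4v)\le\frac8d,\qquad\quad
\mathbb P(A(u)<4v)\le\frac{32}d\,\mathbb P(A(v)\ge u)+\gamma_{d/2}.$$

*Proof.* Let $M=|\{j:b(z,u;y_j)\ge v\}|$. The events $a_j(y_j,v;x)\ge v$ are independent and have probability $1/2$. Hence, given the hub's list, $A(u)<4v$ has probability at most $\gamma_M$.

Condition on the hub's list up to a renaming of her $d+1$ arms. The arm playing the role of $z$ is then uniform. If it is the $(r+1)$-th arm to occur $u$ times, then $M\ge r$. The conditional probability of $A(u)<4v$ is therefore at most $\sum_r\gamma_r/(d+1)\le 8/d$. This proves the first bound.

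Let $E$ be the event that some choice of $z$ gives $M<d/2$. It is determined by the conditioning, so

$$\mathbb P(A(u)<4v)\le\frac8d\,\mathbb P(E)+\gamma_{d/2}.$$

On $E$, some arm reaches its $u$-th occurrence while more than $d/2$ other arms have occurred fewer than $v$ times. With probability at least $1/2$, $z$ is one of those other arms. In that case $b(z,v;y_j)\ge u$ for some $j$, and with a further probability $1/2$ we have $a_j(y_j,u;x)\ge u$. Thus $\mathbb P(A(v)\ge u)\ge\mathbb P(E)/4$. ∎

### 3.4 Starting the chain

To use (2), the counts must first exceed the losses $\beta_j$, whose distribution is chosen by the rule. Fillers let us turn that distribution against the rule. Let $\beta$ have the common law of the $\beta_j$.

**Lemma 3.4 (Initial count).** *For $0<\theta\le1/2$ there are positive integers $s$ and $r\le1/\theta$ with the following properties.*

*(a) For every integer $t\ge1$, a sum of $k$ copies of $\beta$ is at least $t$ with probability at most $k(\theta+\sqrt{s/t})$.*

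*(b) With $r$ fillers, there is an event of probability at least $1/16$, determined by their lists, on which $u_0\ge\lceil s/2\rceil$ in every completed run.*

*Proof.* Put $Q(t)=\mathbb P(\beta\ge t)$, so $Q(1)=1/2$. Among the finitely many $t\ge1$ with $Q(t)\ge\theta$, let $s$ maximize $\sqrt t\,Q(t)$. Set $h=Q(s)\in[\theta,1/2]$.

Then $Q(t)\le\theta+h\sqrt{s/t}$ for all $t$, and the term $\theta$ can be omitted when $t\le s$. Summing gives

$$\mathbb E\min(\beta,t)\le\theta t+\sqrt{st},\qquad \mathbb E\min(\beta,s)\le2hs.$$

Markov's inequality, applied to the truncated summands, proves (a).

Take $r=\lceil1/(8h)\rceil\le1/\theta$. The numbers of bids of the fillers on $x_0$ are independent copies $\beta'_1,\dots,\beta'_r$ of $\beta$. For each $j$, truncation at $s$ gives

$$\mathbb P\Big(\sum_{k\ne j}\beta'_k\ge s/2\Big)\le4h(r-1)\le\frac12.$$

The $r$ events $\{\beta'_j\ge s,\ \sum_{k\ne j}\beta'_k<s/2\}$ are disjoint, so their union has probability at least $rh/2\ge1/16$.

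Every bid of filler $j$ on $x_0$ is followed there by a bid of another agent. Hence $u_0\ge\beta'_j-\sum_{k\ne j}\beta'_k$, which proves (b). ∎

## 4. Convergence-time analysis

We now state the three results. Their proofs follow in the same order.

**Theorem 4.1 (The least-price rule).** *Consider the chain of $n$ doublers, which has $N=2n+1$ agents and maximum degree three. Number its arms so that $x_i<y_{i,1}<x_{i-1}$ for all $i$.*

*(a) Under round robin with lowest-index tie-breaking, $B\ge2^{n-r}$ with probability at least $1-2^{-r}$, for $1\le r\le n$. If every spoke is ranked before her hub, the root bids at least $2^n$ times.*

*(b) With random tie-breaking and $1\le r\le n/3$, with probability at least $1-(1-12^{-3})^r$ every schedule has $B\ge2^{n-3r}$.*

*Conversely, on any graph with a perfect matching and agent degrees at most $D$, the least-price rule has $B<(2D)^N$ for every tie-breaking and every schedule.*

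**Theorem 4.2 (Arbitrary rules).** *Let $n,\ell\ge1$ and $10n+1\le\min\{N,\sqrt{K/2}\}$. For every rule there are a named graph of maximum degree four with a unique perfect matching, and a sequential schedule, such that*

$$\mathbb P(B<2^\ell)\le5\sqrt{\ell/n}.$$

For $K\ge2N^2$, the best achievable worst-case number of bids on graphs of degree four is therefore $2^{\Theta(N)}$. If the names are exactly $1,\dots,N$, the theorem gives $2^{\Omega(\sqrt N)}$.

**Theorem 4.3 (Symmetric rules, all schedules).** *There is an absolute constant $c>0$ with the following property. For every symmetric rule, every $N$ and every $\ell\ge2$, there is a graph with a unique perfect matching on which*

$$\mathbb P(\text{some schedule has }B<2^\ell)\le2\exp\Big(-\frac{cN}{\ell\log^2\ell}\Big).$$

Here the schedule may be chosen with knowledge of the graph and of all the lists.

### 4.1 The least-price rule

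In a doubler, neither agent can bid twice on $x$ before bidding on $y_1$. Lemma 3.1(c) therefore gives $I_i\le1$. Write $u=u_{i-1}$.

*Lowest-index tie-breaking.* The hub repeats $(x,y_1,z)$ and the spoke repeats $(x,y_1)$. By Lemma 3.1(a), each bids at least $u$ times on $x$. Hence

$$u_i-1\ge2(u_{i-1}-1). \tag{3}$$

Suppose that the spoke is ranked before the hub. Both bid on $x$ in the first round, so the spoke ends that round unassigned. In the second round she is the first to bid on $y_1$. She therefore bids $u+1$ times on each of her arms, and $u_i\ge2u$.

This order of ranks has probability $1/2$, independently across blocks. If it occurs in some block $i\le r$, then $u_i\ge2$, and (3) gives $u_n>2^{n-r}$. If it occurs in all blocks, then $u_n\ge2^n$. This proves (a).

*Random tie-breaking.* The hub completes at least $u-1$ passes, and so the spoke completes at least $u-2$. Thus $u_i\ge2u-4$, that is, $u_i-4\ge2(u_{i-1}-4)$.

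Split the first $3r$ blocks into $r$ consecutive triples. By Lemma 3.2 with $t=1,2,4$, each triple independently has probability at least $12^{-3}$ of forcing a count of at least $8$. This proves (b).

*The upper bound.* Consider a finite stretch of consecutive bids, and let $S$ be its set of bidders. We claim that some member of $S$ bids at most $2D-1$ times in it.

Otherwise, every member completes a pass within the stretch before its last bid. Just before that bid, every arm accepted by a member of $S$ is held by a member of $S$. By Hall's condition all members are then assigned, so the last bid is impossible.

Let $L_k$ be the greatest length of a stretch with at most $k$ bidders. Deleting the bids of the member just found leaves at most $2D$ stretches with fewer bidders. Hence $L_k\le2D-1+2DL_{k-1}$. Since $L_0=0$, we get $L_N<(2D)^N$. This proves Theorem 4.1. ∎

### 4.2 Arbitrary rules

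*The instance.* Take a chain of $n$ 3-fans and give each spoke two pads. It has $10n+1$ agents, and every hub and spoke has degree four. Each remaining agent accepts a single private arm and can be ignored.

The order of arrival is: guards, root, and then blocks $n,n-1,\dots,1$, with spokes before the hub in each block. When an agent first bids, her predecessors are all assigned, and they are forced to hold their arms in the unique perfect matching.

In particular, each spoke is the first to bid on her arm $y_j$. There are also no internal evictions. Before the hub arrives, all arrived spokes of her block except the latest sit undisturbed on their arms $y_j$. After she arrives, Lemma 3.1(c) applies.

By Lemma 3.1 and induction, $u_i\ge U_i$ in a completed run, where $U_0=1$ and

$$U_i=\max\{1,f_1+f_2+f_3\},\qquad f_j=a_j\big(y_j,\,1+b(z,U_{i-1};y_j);\,x\big). \tag{4}$$

*Random names.* Fix all the random bits of the rule. Give the agents and arms of the chain independent labels, uniform in $(0,K]$, and let each name be the label rounded up. An agent two of whose arms have the same name is told to cycle through her arms in order of label.

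Each list is now a fixed function of the agent's label and the unordered set of her arms' labels. Identifying an arm with its label, $(x_i,U_i)$ is a time-homogeneous Markov chain.

Let $\mu$ be the average of the laws of $(x_i,U_i)$ over $0\le i<n$. Its first marginal is uniform. Let $\nu_z$ be the conditional law of its second coordinate given that the first is $z$. Define

$$\psi(u,v)=\min\{3,\lfloor u/v\rfloor\},\qquad g(z,u)=\mathbb E_{V\sim\nu_z}\psi(u,V),\qquad \phi_i=\mathbb E\,g(x_i,U_i)\in[0,3].$$

Let $q$ be the $\mu$-probability that the second coordinate is less than $2^\ell$. Since $B\ge U_i$ for every $i$, we have $\mathbb P(B<2^\ell)\le q$.

*The potential before a step.* Always $\psi(u,v)+\psi(v,u)\le3$. The sum is at most $2$ when $u$ and $v$ lie in the same dyadic interval $[2^k,2^{k+1})$.

Take $z$ uniform, and then $U,V$ independent with law $\nu_z$. By the Cauchy–Schwarz inequality, $U$ and $V$ share one of the first $\ell$ dyadic intervals with probability at least $q^2/\ell$. Therefore

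$$\frac1n\sum_{i=0}^{n-1}\phi_i=\mathbb E\,\psi(U,V)\le\frac32-\frac{q^2}{2\ell}. \tag{5}$$

*The potential after a step.* Draw $(z,U)\sim\mu$, apply (4) with a freshly labeled block, and draw $V\sim\nu_x$. The pairs $(z,U)$ and $(x,V)$ are independent with law $\mu$, and are independent of all other labels of the block.

If $k$ of the $f_j$ are at least $V$, their sum is at least $kV$. Hence

$$\frac1n\sum_{i=1}^{n}\phi_i\ge\sum_{j=1}^3\mathbb P(f_j\ge V).$$

By (1), the event $f_j\ge V$ is equivalent to

$$a_j(x,V;y_j)\le b(z,U;y_j).$$

Condition on the label of $y_j$. The two sides are then the same function of independent, identically distributed data: an agent's label, a pair with law $\mu$, and two further uniform arm labels. For the spoke the further arms are her pads. For the hub they are the other two arms $y_k$. The inequality therefore holds with probability at least $1/2$, and

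$$\frac1n\sum_{i=1}^{n}\phi_i\ge\frac32. \tag{6}$$

Subtracting (5) from (6) gives $q^2/(2\ell)\le(\phi_n-\phi_0)/n\le3/n$. Thus $\mathbb P(B<2^\ell)\le\sqrt{6\ell/n}$.

Now average over the rule's random bits. The agents' names are distinct, and so are the arms' names, with probability at least $1-(10n+1)^2/K\ge1/2$. Hence some valid naming has $\mathbb P(B<2^\ell)\le2\sqrt{6\ell/n}\le 5\sqrt{\ell/n}$. This proves Theorem 4.2. ∎

### 4.3 Symmetric rules

An arbitrary schedule can cause internal evictions, and can let the hub reach $y_j$ first. We compensate with wider fans, and reserve half of each fan's output for the loss in (2).

Let $n$ be the power of two in $[600\ell,1200\ell)$. Choose an even $d=O(\log^2n)$ large enough that $\varepsilon=32/d$ satisfies

$$5(1+\log_2n)\sqrt\varepsilon\le\frac1{10},\qquad \gamma_{d/2}\le\frac\varepsilon n.$$

Let $A_1,\dots,A_n$ be the functions of $n$ independent $d$-fans. For a positive integer $w$, define

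$$W_0=w,\qquad W_i=\lfloor A_i(W_{i-1})/2\rfloor+1.$$

**Lemma 4.4 (Growth without a return).** *With probability at least $4/5$, all the $W_i$ are at least $w$ and some $W_i$ is at least $2^\ell$.*

*Proof.* Fix $1\le m\le n$. Let $U,V$ be independent, each with the average of the laws of $W_0,\dots,W_{m-1}$. Put $U'=\lfloor A(U)/2\rfloor+1$, using a fresh fan. Then $U'$ is independent of $V$, and its law is within $1/m$ of the law of $U$ in total variation. Define

$$S=\mathbb P(V\le U<2V),\quad P_-=\mathbb P(V\le U,\ U'<2V),\quad P_+=\mathbb P(U\le V<2U').$$

Since $2U'>A(U)$, averaging the second bound of Lemma 3.3 over pairs $v\le u$ gives

$$P_-\le\varepsilon P_++\varepsilon/m.$$

Comparing $U'$ with $U$ gives

$$\mathbb P(V\le U)-P_-\le\mathbb P(2V\le U')\le\mathbb P(2V\le U)+1/m,$$

$$P_++\mathbb P(V<U)-P_-\le\mathbb P(V<2U')\le\mathbb P(V<2U)+1/m.$$

The first line says that $S\le P_-+1/m$. Since $U$ and $V$ are exchangeable, the second says that $P_+\le S+P_-+1/m$. Hence $P_+\le2P_-+2/m$. As $\varepsilon\le1/4$, it follows that

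$$P_-\le6\varepsilon/m,\qquad S\le3/m. \tag{7}$$

*Growth.* Take $m=n$ and let $q=\mathbb P(U<2^\ell)$. Counting dyadic intervals as in Section 4.2 gives $S\ge q^2/(2\ell)$. So $q\le\sqrt{6\ell/n}\le1/10$. The probability that all the $W_i$ are below $2^\ell$ is at most $q$.

*No return.* Let $\tau$ be the first index with $W_\tau<w$, and put $p_m=\mathbb P(m/2<\tau\le m)$. Realize $V$ as $\widetilde W_J$, where $\widetilde W$ is an independent copy of the chain and $J$ is uniform on $\{0,\dots,m-1\}$. By symmetry between the two copies, with probability at least $p_m^2/4$ we have

$$\tau,\tilde\tau\in(m/2,m],\qquad \max_{i<\tilde\tau}\widetilde W_i\le\max_{i<\tau}W_i,\qquad J<\tilde\tau.$$

On this event, $W_\tau<w\le V\le\max_{i<\tau}W_i$. Hence $W_{i+1}<V\le W_i$ for some $i<m$. The expected number of such indices is at most $mP_-$.

By (7), $p_m^2/4\le6\varepsilon$, so $p_m\le5\sqrt\varepsilon$. Summing over $m=1,2,4,\dots,n$ gives $\mathbb P(\tau\le n)\le1/10$. ∎

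*The instance.* Let $\kappa=2\lceil\log_2(nd)\rceil$. Starting from $x_0$, form a chain of:

1. 32 doublers;
2. $\kappa$ *initial* fans, of which the $k$-th has $64k^2$ spokes;
3. $n$ *main* fans, each with $d$ spokes.

Let $Z$ be the total number of spokes in the initial and main fans. Apply Lemma 3.4 with $\theta=1/(10Z)$ and attach the fillers it specifies. The chain has $O(nd+\kappa^3)=O(\ell\log^2\ell)$ agents.

Set $t_k=2^{31+k}\lceil s/2\rceil$, so that $\sqrt{s/t_k}\le2^{-15-k/2}$. By Lemmas 3.4(b) and 3.2, with probability at least $12^{-32}/16$ the lists of the fillers and doublers force $u_{32}\ge t_1$.

Consider three further conditions, which involve only the remaining lists:

- The $k$-th initial fan has $A(t_k)\ge4t_k$, for every $k$. By Lemma 3.3, this fails with probability at most $\sum_k1/(8k^2)<0.21$.
- The $k$-th initial fan has $\sum_j\beta_j<t_k$, for every $k$, and every main fan has $\sum_j\beta_j<t_\kappa$. By Lemma 3.4(a), this fails with probability at most
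$$Z\theta+\sum_{k\ge1}64k^2\,2^{-15-k/2}+nd\,2^{-15-\kappa/2}<0.2.$$
- The main fans satisfy the conclusion of Lemma 4.4 with $w=2t_\kappa$. This fails with probability at most $0.2$.

All three hold with probability at least $1/3$.

*The count.* Suppose that all these events occur, and take any completed run. By (2), the $k$-th initial fan turns a count of at least $t_k$ into a count of at least $2t_k=t_{k+1}$. The count entering the main fans is thus at least $w=W_0$.

In the $i$-th main fan, $W_i\ge w$ implies

$$A_i(W_{i-1})\ge4t_\kappa-2>4\sum_j\beta_j.$$

If its incoming count is at least $W_{i-1}$, then by (2) its outgoing count exceeds $A_i(W_{i-1})/2$, and so is at least $W_i$. By induction, $B\ge\max_iW_i\ge2^\ell$.

One chain therefore forces $B\ge2^\ell$ under all schedules with probability at least $12^{-32}/48$. Take as many disjoint copies as fit among $N$ agents, and give each remaining agent a private arm. The copies have independent lists. This proves Theorem 4.3. ∎

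*Remark on the hypotheses.* No such bound holds for all rules and all schedules at once. Consider the least-price rule with lowest-index tie-breaking, and a schedule that knows a perfect matching. It treats the arms in increasing order. For each arm it selects all unassigned agents whose next entry is that arm, with the intended holder last. The run is completed with at most one bid per edge.

## 5. Consequences for fair bandit learning

The test of [1] stops after $N(N-1)$ rounds and reports infeasibility if some agent is unassigned. Theorem 4.1 shows that it can reject a graph with a perfect matching under either tie-breaking convention, contrary to [1, Lemma 3.6]. The same holds for any polynomial cutoff.

Recall that the regret of a slot is the optimal max–min value minus the smallest mean reward received in that slot.

**Corollary 5.1 (Linear regret).** *For every odd $N\ge19$ there is an instance with gap $1/2$ on which the algorithm of [1], with lowest-index tie-breaking, has regret at least $(1/2-o(1))T$ with positive probability. This probability tends to one as $N\to\infty$.*

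*Proof.* Let $G$ be the graph of Theorem 4.1, with perfect matching $\pi^*$. Give constant reward $3/4$ to its edges and $1/4$ to all other pairs. Then $\pi^*$ is the only optimal allocation. Every threshold graph is complete, equal to $G$, or empty.

The ranks are drawn once. With probability $2^{-n}$ every spoke precedes her hub. The root then needs $2^n$ bids, which exceeds $N(N-1)$ for $n\ge9$, so every test of $G$ fails. By Theorem 4.1(a) with $r=\lfloor n/2\rfloor$, the probability that every test of $G$ fails tends to one with $N$.

On the complete graph all agents have the same list. The outcome is a fixed assignment of ranks to arms, so it equals $\pi^*$ with probability at most $1/N!<2^{-n}$.

If neither graph yields $\pi^*$, that allocation can be played only during ordering and exploration. These occupy $o(T)$ slots. Every other slot has regret at least $1/2$. ∎

Constant rewards satisfy the hypotheses listed in [1, Theorem 4.1]. That paper also assumes continuous reward distributions, but states that this is only for convenience.

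The test can be repaired by running the shared-price auction of [5] over the collision channel.

**Proposition 5.2 (A test with public bids).** *Ranked agents can find a perfect matching, or all learn that none exists, in $O(N^2\log^2N)$ slots.*

*Proof.* An agent known to all can broadcast a bit in $\lceil\log_2N\rceil$ slots. In each slot, informed agents are paired by rank with distinct uninformed agents. Each listener accesses the arm of her own rank, and her partner collides with her exactly when the bit is one.

All agents maintain the same assignment and the same prices, initially zero. The first unassigned agent broadcasts a cheapest accepted arm, provided its price is less than $N$. She takes that arm and its price rises by one. If she has no such arm, she broadcasts failure. There are at most $N^2+1$ messages, each of $\lceil\log_2(N+1)\rceil$ bits.

Free arms have price zero. The price of a held arm is at most one more than the price of any arm its holder accepts. If a perfect matching exists, every unassigned agent has an augmenting path through at most $N$ arms. Its first arm has price at most $N-1$, so failure is never announced. ∎

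The regret analysis of [1] uses the test only through its correctness and duration, so this test can be substituted for it. No reward samples are transmitted, but each bid discloses an edge of the threshold graph to everyone.

## 6. Conclusion

We studied auctions in which the latest bidder wins and all prices are private. With one shared price per arm, $N^2$ bids find a perfect matching. With private prices, the best rule needs $2^{\Theta(N)}$ bids on bounded-degree graphs under sequential arrivals, and symmetric rules need nearly as many under every schedule. The failure of the test in [1] is thus a feature of this kind of auction, which no symmetric change of its price update can remove.

Several questions remain. The factor $\log^2N$ in Theorem 4.3 may be unnecessary, and so may the large name space in Theorem 4.2. The main open case is the round-robin schedule with random ranks. We have ruled out all symmetric rules and the lowest-index least-price rule there, but not every rule that uses the names of the arms or agents.
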